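# On the sensitivity and second-order information carried by complementary approximate Karush-Kuhn-Tucker sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

When constraint qualifications fail, the approximate multipliers computed by an optimization method may diverge. This work shows that, for programs that are analytic in the variables and in a parameter, they still determine the derivatives of the optimal value. Fix a bounded region containing the solutions, and a parameter outside a nowhere dense null set. At any primal-dual pair with nearly optimal objective value, the Lagrangian gives the gradient of the optimal value, and one linear least-squares problem gives its Hessian. Both errors are linear in the residual of the *complementary approximate Karush-Kuhn-Tucker* (CAKKT) conditions. No constraint qualification, second-order condition, strict complementarity or uniqueness is assumed. If the parameter includes a linear perturbation of the objective, the Jacobian of the solution is obtained with the same accuracy. In that case, again outside a null set, the local minimizers are exactly the B-stationary points that satisfy the second-order CAKKT conditions. Examples show that complementarity, analyticity and the exceptional set cannot be dropped.

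**Keywords:** Nonlinear programming, Sequential optimality conditions, Sensitivity analysis, Desingularization

**AMS Classification:** 90C31, 90C46, 90C30, 32B20

# 1 Introduction

Lagrange multipliers certify stationarity, measure how the optimal value reacts to the data, and supply the curvature in second-order conditions. Sequential optimality conditions extend the first of these roles to problems that have no multipliers. The purpose of this work is to extend the other two.

Our starting point is the article of Prado, Santos and Simões [15]. Using a desingularization of analytic constraints, they proved that augmented Lagrangian, barrier and other methods generate sequences satisfying the CAKKT conditions of [5]. The usual way to exploit such a result is to add a constraint qualification (CQ) and conclude that the limit is a KKT point [4]. This says nothing about models for which the CQs fail at every value of the data, as is common with complementarity, rank or bilevel constraints. One would like to know what the computed multipliers mean in that situation.

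Classical sensitivity theory does not answer this question. Fiacco's theorem [11] gives the derivatives of the solution and of the optimal value, and shows that penalty methods approximate them. It requires linearly independent active gradients, strict complementarity and second-order sufficiency. First-order estimates remain valid under the Mangasarian-Fromovitz CQ [12], and a recent adjoint formula for definable problems also rests on a qualification condition [8].

Genericity results are closer to ours. Those of [7, 17] perturb each constraint, which restores a CQ but destroys the structure of the model. Drusvyatskiy, Ioffe and Lewis [10] also treat perturbations of the objective alone. They obtain smooth branches of critical points, and quadratic growth at local minimizers, in terms of the geometry of the feasible set. Schechtman [16] describes limits of gradients in a definable family of functions, which gives first-order information on exactly solved penalty subproblems. None of these results concerns the inexact primal-dual pairs that a solver returns.

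Second-order theory is in a similar state. Algorithms are known to satisfy second-order sequential conditions [3, 13]. To the best of our knowledge, these have been turned into second-order stationarity of the limit only under a CQ or a rank assumption (see, e.g., [2]).

The contributions are the following. All are stated for analytic constraints in a bounded region, and none assumes a CQ.

1. For a generic parameter of an analytic family, any primal-dual pair with nearly optimal objective value determines the gradient and the Hessian of the optimal value. The error is linear in the CAKKT residual, with a constant independent of the size of the multipliers (Theorem 3.1).
2. If the family contains the linear perturbations of the objective, the same holds for the Jacobian of the solution (Theorem 5.1). For a generic parameter, a B-stationary point satisfying the second-order CAKKT conditions is then a strict local minimizer (Theorem 5.2).
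3. For a fixed problem and *every* $C^2$ objective, the second-order CAKKT conditions imply second-order stationarity on the manifold containing the limit, in a finite partition of the feasible set that does not depend on the objective (Theorem 5.3).

Here "generic" refers to the given family, every member of which may be degenerate.

The proofs use the desingularization of [15] in a different way. In that article, the monomialized constraints are differentiated *across* the exceptional divisor, which produces a weighted complementarity relation. We also move *along* the divisor. This transports any primal-dual pair to nearby parameters, and changes each multiplier and each constraint value only by a bounded factor. The generic triviality of a desingularization is an idea from singularity theory, used by Kuo [14]. Without constraints, our gradient estimate is a real version of Teissier's idealistic Bertini theorem [18].

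The text is organized as follows. Section 2 fixes the setting. Section 3 defines the linearized residual and states the main theorem. Section 4 contains its proof and a discussion of its hypotheses. Section 5 develops the consequences for algorithms, and Section 6 concludes.

**Notation**

- $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices.
- $Y_i$ is the $i$-th row of a matrix $Y$, and $D\chi$ is the Jacobian of a map $\chi$.
- $A\succeq B$ means that $A-B$ is positive semidefinite.
- $z^\alpha=z_1^{\alpha_1}\cdots z_d^{\alpha_d}$, for $\alpha\in\mathbb N^d$.
- $C$ is a constant that may change from line to line. It may depend on the parameter, but never on the primal-dual pair.

# 2 Preliminaries

For a parameter $\theta\in\Theta\subset\mathbb R^\ell$, consider
$$\min_{x\in\mathbb R^n} f(x,\theta)\quad\text{s.t.}\quad c(x,\theta)\le 0,\quad h(x,\theta)=0, \tag{1}$$
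with $p$ inequalities, $q$ equalities and feasible set $\Omega(\theta)$. Write $g=(c,h)$ and $m=p+q$. For $y\in\mathbb R^m$, the Lagrangian and the *CAKKT residual* are
$$L=f+\sum_{i=1}^m y_ig_i,\qquad r=\|\nabla_xL\|+\sum_{i=1}^m|y_ig_i| .$$
For $\eta\in\mathbb R^m_+$, we also set
$$M_\eta=\nabla^2_{xx}L+\sum_{i=1}^m\eta_i\nabla_xg_i\nabla_xg_i^T .$$

**Definition 2.1** (CAKKT [5] and CAKKT2 [13])**.** *Fix $\theta$. A point $x^*\in\Omega(\theta)$ is a CAKKT point if there are $x^k\to x^*$ and $y^k\in\mathbb R^p_+\times\mathbb R^q$ with $r(x^k,y^k)\to0$. Such pairs form a CAKKT sequence. The point is CAKKT2 if, along some CAKKT sequence, there are $\eta^k\in\mathbb R^m_+$ and $\epsilon_k\to0$ such that*
$$M_{\eta^k}(x^k,y^k)\succeq-\epsilon_kI\qquad\text{and}\qquad \eta_i^kg_i(x^k)^2\to0\ \text{ for all } i. \tag{2}$$

Every local minimizer is a CAKKT2 point [13]. A feasible point $x^*$ is *B-stationary* if $\nabla_xf(x^*,\theta)^Td\ge0$ for every $d$ in the tangent cone of $\Omega(\theta)$ at $x^*$. Local minimizers and KKT points are B-stationary.

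A set or map is called *definable* if it is globally subanalytic. Semialgebraic sets are definable, and so is the restriction to a ball of a function that is analytic near the closed ball. We use the following facts [9].

**(D1)** A set described by a first-order formula in definable sets is definable. In particular, derivatives of definable functions are definable.

**(D2)** A definable set is a finite disjoint union of *analytic cells*. A cell is locally closed. Up to a permutation of coordinates, a cell of dimension $d$ is the graph of a definable analytic map on an open cell of $\mathbb R^d$.

**(D3)** A definable subset of $\mathbb R^\ell$ with empty interior has dimension less than $\ell$. So does the boundary of any definable subset of $\mathbb R^\ell$.

**(D4)** Let a definable subset of $\mathbb R^\ell\times\mathbb R$ have finite fibers over $\mathbb R^\ell$. Over each cell of a suitable decomposition of $\mathbb R^\ell$, it is a finite union of disjoint graphs of analytic functions.

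The following hypothesis is in force throughout.

**Assumption A.** *The set $\Theta$ is bounded, open and definable, and $U\subset\mathbb R^n$ is an open ball. The functions $f$ and $g$ are analytic on $\mathbb R^n\times\Theta$ and definable on $U\times\Theta$.*

If the data are analytic on $\mathbb R^n\times\mathbb R^\ell$, this holds for all balls $U$ and $\Theta$. A property holds for *generic* $\theta$ if it holds on an open definable subset of $\Theta$ whose complement in $\Theta$ has dimension less than $\ell$. That complement is nowhere dense and has measure zero.

Finally, let
$$V(\theta)=\{f(x,\theta): x\in U\text{ is a CAKKT point of (1)}\}.$$
The graph of $V$ is definable, by (D1). If (1) has a global minimizer in $U$, its optimal value is $\min V(\theta)$.

# 3 The linearized residual and the main result

Fix $(x,y,\theta)$. Let $X\in\mathbb R^{n\times\ell}$ and $Y\in\mathbb R^{m\times\ell}$ be candidates for the derivatives of $x$ and $y$ with respect to $\theta$. The chain rule gives the corresponding derivatives of $g_i$, $\nabla_xL$ and $\nabla_\theta L$:
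$$\begin{aligned}
G_i(X)&=\nabla_xg_i^TX+\nabla_\theta g_i^T,\\
E(X,Y)&=\nabla^2_{xx}L\,X+\nabla^2_{x\theta}L+\textstyle\sum_i\nabla_xg_i\,Y_i,\\
H(X,Y)&=\nabla^2_{\theta x}L\,X+\nabla^2_{\theta\theta}L+\textstyle\sum_i\nabla_\theta g_i\,Y_i .
\end{aligned}$$

Classical sensitivity analysis imposes $E=0$, together with $G_i=0$ for equalities and $g_iY_i+y_iG_i=0$ for inequalities. Without a CQ, this system may be singular. It may also be nonsingular and give a wrong answer, as shown in Remark 5.1. We ask instead that the two terms in the derivative of each product $y_ig_i$ be small *separately*.

**Definition 3.1** (Linearized CAKKT residual)**.** *The linearized residual at $(x,y,\theta)$ is the number $R(X,Y)\ge0$ given by*
$$R(X,Y)^2=\|E(X,Y)\|^2+\sum_{i=1}^m\Big(g_i^2\|Y_i\|^2+y_i^2\|G_i(X)\|^2\Big)+r^2\|X\|^2 .$$

Minimizing $R$ is a linear least-squares problem, so a minimizer exists. It uses only first and second derivatives of the data at the current point. It needs no estimate of the active set and no tuning parameter.

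**Theorem 3.1 (Main Theorem).** *Under Assumption A, the following holds for generic $\theta$. Near $\theta$, the set $V$ consists of the values of finitely many analytic functions $\varphi_1<\dots<\varphi_J$. There are $C,\delta>0$ such that, for every $\varphi\in\{\varphi_1,\dots,\varphi_J\}$, every $x\in U$ with $|f(x,\theta)-\varphi(\theta)|\le\delta$, and every $y\in\mathbb R^m$,*

(a) $\ \|\nabla_\theta L-\nabla\varphi(\theta)\|\le Cr$;

(b) $\ \min_{X,Y}R(X,Y)\le Cr$;

(c) $\ \|H(X,Y)-\nabla^2\varphi(\theta)\|\le C\big(r+R(X,Y)\big)$ *for all $X$ and $Y$.*

*In particular, along any CAKKT sequence whose limit lies in $U$ and has value $\varphi(\theta)$, we have $\nabla_\theta L\to\nabla\varphi(\theta)$. Moreover, $H(X^k,Y^k)\to\nabla^2\varphi(\theta)$ for any minimizers $(X^k,Y^k)$ of $R$. Both errors are $O(r)$.*

If the problems near $\theta$ have global minimizers in $U$, then $\varphi_1$ is the optimal value function. The other branches cover the case in which a method finds only a stationary point.

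**Remark 3.1.** *Let $\theta=(u,v)$, $f=-vx$ and $h=(x-u)^2$. The optimal value is $-uv$, and there is no Lagrange multiplier when $v\neq0$. At $x=u+t$ and $y=v/(2t)$, we have $r=|vt|/2$. As $t\to0$ the multiplier diverges, while $\nabla_\theta L=(-v,-u-t)$ tends to the correct gradient.*

# 4 Desingularization, transport of multipliers and the proof of the main result

We use desingularization in the following form.

**Theorem 4.1** ([6, Theorem 0.1 and Corollary 4.9])**.** *Let $\mathcal D\subset\mathbb R^N$ be compact and definable. There are finitely many maps $\pi:[-2,2]^d\to\mathcal D$, analytic near the cube, such that the sets $\pi([-1,1]^d)$ cover $\mathcal D$. Each component of each $\pi$ is either identically zero or of the form $a(z)z^\alpha$, with $a$ analytic and nowhere zero.*

Indeed, the first cited result writes $\mathcal D$ as the image of a compact analytic manifold under an analytic map. The second turns the product of the nonzero components of this map, and hence each of them, into normal crossings. Compactness leaves finitely many such maps, which we call *charts*.

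The first lemma repeats the computation of [15, Theorem 4.1], with the objective included among the monomialized functions.

**Lemma 4.1.** *Fix $\theta\in\Theta$ and $\beta\in\mathbb R$. There are $C,\delta>0$ such that*
$$|f(x,\theta)-\beta|\le Cr \tag{3}$$
*for all $y\in\mathbb R^m$ and all $x\in U$ with $|f(x,\theta)-\beta|\le\delta$. Consequently, $V(\theta)$ is finite.*

*Proof.* Put $g_0=f-\beta$, and apply Theorem 4.1 to the graph of $(g_0,\dots,g_m)$ over $\overline U$. In a chart, write $x=x(z)$ with $z\in[-1,1]^d$, and $g_i(x(z))=a_i(z)z^{\alpha_i}$ for the functions that are not identically zero.

Suppose that $0<|g_0(x)|\le\delta$. Since $|a_0|$ is bounded away from zero, for small $\delta$ there is an index $j$ with $\alpha_{0j}\ge1$ and $|z_j\partial_ja_0/a_0|\le1/2$. The vector $\xi=z_j\partial_jx(z)$ is bounded, and
$$\nabla_xg_i^T\xi=\nu_ig_i,\qquad \nu_i=\alpha_{ij}+z_j\partial_ja_i/a_i .$$
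We take $\nu_i=0$ if $g_i$ vanishes on the chart. The weights $\nu_i$ are bounded, $\nu_0\ge1/2$, and
$$\nu_0g_0+\sum_{i=1}^m\nu_iy_ig_i=\xi^T\nabla_xL .$$
This proves (3).

Passing to the limit along CAKKT sequences, we see that no element of $V(\theta)\setminus\{\beta\}$ is at distance less than $\delta$ from $\beta$. Hence the bounded set $V(\theta)$ has no accumulation point. $\square$

The next result is the main tool. The coordinates $w_i$ in it may be arbitrarily large or arbitrarily small.

**Lemma 4.2** (Transport)**.** *Let $\mathcal W\subset\mathbb R^\ell\times\mathbb R^N$ be definable, with bounded projection on $\mathbb R^\ell$. There is a compact definable set $Z\subset\mathbb R^\ell$, of dimension less than $\ell$, with the following property. Each $\bar\theta\notin Z$ is the center of an open ball $B$ such that, for every $(\theta',w)\in\mathcal W$ with $\theta'\in B$, there are analytic functions $\omega_i:B\to(0,\infty)$ satisfying $\omega_i(\theta')=1$ and*
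$$\big(\theta,\ w_1\omega_1(\theta),\dots,w_N\omega_N(\theta)\big)\in\mathcal W\quad\text{for all }\theta\in B. \tag{4}$$
*The $\omega_i$ and their first and second derivatives are bounded on $B$ by a constant independent of $(\theta',w)$.*

*Proof.* The argument has four stages.

*Stage 1: compactification.* By (D2) we may assume that $\mathcal W$ is a cell, since the exceptional sets of finitely many cells can be united. Put
$$s_i=\frac{w_i}{1+|w_i|},\qquad t_i=\frac1{1+|w_i|},\qquad\text{so that } w_i=s_i/t_i .$$
The map $(\theta,w)\mapsto(\theta,s,t)$ is a homeomorphism of $\mathcal W$ onto a bounded definable set $\mathcal W'$. This set is locally compact, so $\overline{\mathcal W'}\setminus\mathcal W'$ is closed. Let $\tau$ be the distance to the latter set, with $\tau=1$ if it is empty. A point of $\overline{\mathcal W'}$ lies in $\mathcal W'$ exactly when $\tau>0$.

Apply Theorem 4.1 to the graph of $\tau$ over $\overline{\mathcal W'}$. Write each chart as $(P,s,t,\tau)$, where $P$ is the parameter component.

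*Stage 2: the exceptional set.* For each chart and each $I\subset\{1,\dots,d\}$, consider the set
$$\big\{z\in[-1,1]^d:\ z_j=0\text{ for }j\in I,\ \ \operatorname{rank}\,(\partial_jP(z))_{j\notin I}<\ell\big\}.$$
Let $Z$ be the union of the images of these sets under the respective maps $P$. It is compact and definable. It consists of critical values of restrictions of $P$ to coordinate subspaces, so it is null by Sard's theorem. By (D3), $\dim Z<\ell$.

*Stage 3: local transport.* Let $\bar\theta\notin Z$, and let $z^0\in[-1,1]^d$ satisfy $P(z^0)=\bar\theta$ in some chart. Put $I=\{j:z^0_j=0\}$. By Stage 2, there is a set $I'$ of $\ell$ indices, disjoint from $I$, for which $(\partial_jP(z^0))_{j\in I'}$ is invertible. The implicit function theorem gives an analytic map $\zeta(\theta,z)$, defined near $(\bar\theta,z^0)$, such that
$$P(\zeta(\theta,z))=\theta,\qquad \zeta_j(\theta,z)=z_j\ \ (j\notin I'),\qquad \zeta(P(z),z)=z .$$

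Let $\psi$ be one of the components $s_i,t_i,\tau$. Unless it is identically zero, it can be written near $z^0$ as $\psi=\hat\psi\prod_{j\in I}z_j^{\alpha_j}$, with $\hat\psi$ analytic and nowhere zero. The map $\zeta$ does not change the coordinates in $I$. Therefore
$$\psi(\zeta(\theta,z))=\psi(z)\,\omega_\psi(\theta,z),\qquad \omega_\psi(\theta,z)=\frac{\hat\psi(\zeta(\theta,z))}{\hat\psi(z)} . \tag{5}$$
If $\psi\equiv0$, take $\omega_\psi=1$. The factor $\omega_\psi$ is analytic and equals $1$ when $\theta=P(z)$. On a small product neighborhood of $(\bar\theta,z^0)$ it is positive, and both it and its reciprocal are bounded together with their derivatives up to order two.

*Stage 4: uniformity.* In each chart, the set $P^{-1}(\bar\theta)\cap[-1,1]^d$ is compact. Cover it by finitely many of the neighborhoods from Stage 3. For a small enough ball $B$ centered at $\bar\theta$, these neighborhoods also cover $P^{-1}(B)\cap[-1,1]^d$, and (5) holds for all $\theta\in B$.

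Given $(\theta',w)\in\mathcal W$ with $\theta'\in B$, choose a chart point $z\in[-1,1]^d$ that represents it. By (5), $\tau$ remains positive along $\zeta(\cdot,z)$. Hence these points represent elements of $\mathcal W$, and (4) holds with $\omega_i=\omega_{s_i}/\omega_{t_i}$. $\square$

***Proof of Theorem 3.1.*** By Lemma 4.1 and (D4), there are finitely many open cells that cover $\Theta$ up to a set of lower dimension, and over which $V$ is given by analytic branches. Fix such a cell $O$ and a branch $\varphi$. Let $\mathcal W$ be the definable set of all pairs $(\theta,w)$ with $\theta\in O$ and
$$w=\big(x,\ y,\ g,\ \nabla_xL,\ f-\varphi,\ \nabla_\theta L-\nabla\varphi\big),\qquad x\in U,\quad y\in\mathbb R^m .$$
Remove from $O$ the sets $Z$ given by Lemma 4.2 for all the branches. The remaining parameters, over all the open cells, form the generic set of the statement.

Fix one of these parameters $\theta$, and take $\delta$ from Lemma 4.1 with $\beta=\varphi(\theta)$. Let $(x,y)$ be as in the statement. Lemma 4.2 extends $(x,y)$ to analytic functions of the parameter. Along them, each coordinate $w_i$ has at $\theta$ a gradient of norm at most $C|w_i|$. Let $\tilde X$ and $\tilde Y$ be the Jacobians of these extensions at $\theta$. By the chain rule and the boundedness of $U$,
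$$\|\tilde X\|\le C,\quad \|\tilde Y_i\|\le C|y_i|,\quad \|G_i(\tilde X)\|\le C|g_i|,\quad \|E(\tilde X,\tilde Y)\|\le C\|\nabla_xL\|, \tag{6}$$
$$\|\tilde X^T\nabla_xf+\nabla_\theta f-\nabla\varphi\|\le C|f-\varphi|, \tag{7}$$
$$\|H(\tilde X,\tilde Y)-\nabla^2\varphi\|\le C\|\nabla_\theta L-\nabla\varphi\| . \tag{8}$$

For (a), use the identity
$$\nabla_\theta L=\big(\tilde X^T\nabla_xf+\nabla_\theta f\big)-\tilde X^T\nabla_xL+\sum_iy_iG_i(\tilde X)^T .$$
By (7) and (3), the term in parentheses is within $Cr$ of $\nabla\varphi$. By (6), the other two terms have norm at most $Cr$.

Item (b) follows because (6) gives $R(\tilde X,\tilde Y)\le Cr$.

For (c), take any $(X,Y)$. The definitions yield
$$H(X,Y)+\tilde X^TE(X,Y)-\sum_iG_i(\tilde X)^TY_i=\begin{pmatrix}\tilde X\\ I\end{pmatrix}^{T}\nabla^2_{(x,\theta)}L\begin{pmatrix}X\\ I\end{pmatrix}.$$
Exchanging $(X,Y)$ and $(\tilde X,\tilde Y)$ transposes the right-hand side. Therefore
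$$\begin{aligned}H(X,Y)-H(\tilde X,\tilde Y)^T={}&-\tilde X^TE(X,Y)+\sum_iG_i(\tilde X)^TY_i\\&-\sum_i\tilde Y_i^TG_i(X)+E(\tilde X,\tilde Y)^TX .\end{aligned}$$
By (6), the four terms are bounded by constant multiples of
$$\|E(X,Y)\|,\qquad \sum_i|g_i|\,\|Y_i\|,\qquad \sum_i|y_i|\,\|G_i(X)\|,\qquad r\|X\|,$$
respectively. Each of these is at most $CR(X,Y)$. Finally, (8), item (a) and the symmetry of $\nabla^2\varphi$ give $\|H(\tilde X,\tilde Y)^T-\nabla^2\varphi\|\le Cr$. This proves (c).

The last assertion follows because a CAKKT sequence as in the statement eventually satisfies $x^k\in U$ and $|f(x^k,\theta)-\varphi(\theta)|\le\delta$. $\square$

**Remark 4.1.** *The exceptional parameters form finitely many cells of lower dimension. The family restricted to such a cell, parametrized as in (D2), again satisfies Assumption A. By induction on the dimension, $\Theta$ splits into finitely many analytic manifolds such that Theorem 3.1 holds at every parameter, for derivatives taken along the manifold containing it.*

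**Discussion** None of the three ingredients of Theorem 3.1 can be omitted.

*Complementarity.* Take any problem with a solution and replace each $g_i$ by $e^{\theta_i}g_i$. The optimal value is constant, and $\partial L/\partial\theta_i$ is the $i$-th complementarity product. Hence, in this family, a sequence that approaches a solution with $\nabla_xL\to0$ gives the correct gradient *if and only if* all these products tend to zero. They need not do so: take $f=0$, $h=(x,x)$, $x^k=1/k$ and $y^k=(ke^{-\theta_1},-ke^{-\theta_2})$.

*Analyticity.* Let $f=x$ and $h=e^{-1/x^2}\big(2+\sin(\theta/x^4)\big)$, with $h(0,\theta)=0$. The data are $C^\infty$, and the optimal value is identically zero. With $\kappa=\cos(\theta/x^4)/(2+\sin(\theta/x^4))$, we have
$$\frac{\partial_\theta h}{h}=\frac{\kappa}{x^4},\qquad \frac{\partial_xh}{h}=\frac2{x^3}-\frac{4\theta\kappa}{x^5}.$$
Fix any $\theta>0$. Since $\kappa$ takes the values $\pm1/2$ arbitrarily close to zero, the equation $\kappa=2x^2/(x+4\theta)$ has roots $x^k\downarrow0$. At these roots, $\partial_xh=\partial_\theta h$ and $h/\partial_xh\to0$. With $y^k=-1/\partial_xh$ we get $r\to0$, but $\partial_\theta L=-1$. So the conclusion fails for every $\theta>0$.

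*The exceptional set.* Let $f=x$ and $h=x(x^2+x\theta+\theta^2)$. The feasible set is $\{0\}$ for all $\theta$. At $\theta=0$, the multipliers $y=-1/(3x^2)$ give a CAKKT sequence with $\partial_\theta L=-1/3$, although the optimal value is constant.

# 5 Algorithmic consequences

By [15, Theorems 3.1, 5.1 and 5.2], the convergent subsequences with feasible limits of safeguarded augmented Lagrangian and barrier methods are CAKKT sequences when the constraints are analytic. Theorem 3.1 therefore applies to their output, with no change to the methods.

A model to keep in mind is the approximate minimization of
$$\Phi_k=f-t_k\sum_{i=1}^p\log(-c_i)+\frac{\rho_k}2\|h\|^2,\qquad t_k\downarrow0,\quad\rho_k\uparrow\infty. \tag{9}$$
Here $y_i=-t_k/c_i$ and $\eta_i=t_k/c_i^2$ for inequalities, while $y_i=\rho_kg_i$ and $\eta_i=\rho_k$ for equalities. Then $\nabla\Phi_k=\nabla_xL$, $\nabla^2\Phi_k=M_\eta$ and $\eta_ig_i^2=|y_ig_i|$. So if $\nabla\Phi_k(x^k)\to0$ and $\nabla^2\Phi_k(x^k)\succeq-\epsilon_kI$ with $\epsilon_k\to0$, every feasible limit point is a CAKKT2 point.

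We call the family (1) *tilted* if $\theta=(u,v)$ with $v\in\mathbb R^n$, the constraints do not depend on $v$, and
$$f(x,\theta)=f_0(x,u)-v^Tx .$$
The block $u$ may be absent. Adding the linear term makes any family tilted and leaves its feasible sets unchanged.

**Theorem 5.1.** *Let the family be tilted. For generic $\theta$, the CAKKT points in $U$ are exactly the points $\chi_j(\theta)=-\nabla_v\varphi_j(\theta)$, $j=1,\dots,J$. For each branch $\chi=\chi_j$, there is $C$ such that*
$$\|X-D\chi(\theta)\|\le C\big(r+R(X,Y)\big) \tag{10}$$
*for all $x$ near $\chi(\theta)$ and all $y$, $X$, $Y$. In particular, any minimizer of $R$ gives the Jacobian of $\chi$ with error $O(r)$.*

*Proof.* We have $\nabla_vL=-x$. Applying Theorem 3.1(a) along a CAKKT sequence shows that a CAKKT point in $U$ with value $\varphi_j(\theta)$ equals $\chi_j(\theta)$. Such a point exists by the definition of $V$. The rows of $H(X,Y)$ indexed by $v$ form the matrix $-X$, and the same rows of $\nabla^2\varphi_j$ form $-D\chi_j$. Thus (10) follows from Theorem 3.1(c). $\square$

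**Remark 5.1.** *The classical linearization can fail at every parameter. Let $f=\frac12\|x\|^2-v^Tx$ and $h=(x_1,x_1x_2)$, so that the solution is $\chi(v)=(0,v_2)$. The pairs $x^k=(1/k,v_2)$, $y^k=(v_1,0)$ form a CAKKT sequence. The Jacobian of $h$ at $x^k$ is invertible, so the equations $G_i(X)=0$ force $X=0$, whereas $D\chi=\operatorname{diag}(0,1)$.*

*The tilt cannot simply be omitted from Theorem 5.1. For the unconstrained objective $(x-\theta)^4$, the residual $R$ vanishes identically at $x=\theta$.*

We now turn to second-order methods. The matrix $A=D_v\chi(\theta)=-\nabla^2_{vv}\varphi(\theta)$ is symmetric, and it plays the role of the inverse of the reduced Hessian.

**Theorem 5.2.** *Let the family be tilted. For generic $\theta$ and every CAKKT point $x^*=\chi(\theta)\in U$, the following are equivalent:*

(i) *there is $\sigma>0$ such that $f(x,\theta)\ge f(x^*,\theta)+\sigma\|x-x^*\|^2$ for all feasible $x$ near $x^*$;*

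(ii) *$x^*$ is a local minimizer;*

(iii) *$x^*$ is B-stationary and CAKKT2;*

(iv) *$x^*$ is B-stationary and $A\succeq0$.*

The generic equivalence of (i) and (ii) was proved in [10] for semialgebraic problems. The new point is the link with (iii).

*Proof.* The implication (i)⇒(ii) is clear, and (ii)⇒(iii) was recalled in Section 2.

(iii)⇒(iv). At each term of a sequence satisfying (2), let $(\tilde X,\tilde Y)$ be the pair in (6). Let $X_v$ and $Y_v$ be the columns indexed by $v$. Since $R(\tilde X,\tilde Y)\le Cr$, estimate (10) gives $X_v\to A$. By (6),
$$\nabla^2_{xx}L\,X_v-I+\sum_i\nabla_xg_i\,(Y_v)_i=O(r),\qquad \nabla_xg_i^TX_v=O(|g_i|),\qquad (Y_v)_i=O(|y_i|).$$
Multiplying the first relation on the left by $X_v^T$, we obtain
$$X_v^T(M_{\eta^k}+\epsilon_kI)X_v=X_v^T+O\Big(r+\sum_i\eta^k_ig_i^2+|\epsilon_k|\Big)\longrightarrow A .$$
The left-hand side is positive semidefinite, so $A\succeq0$.

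(iv)⇒(i). We first shrink the generic set. By (D1) and (D3), we may assume that the rank of $D_v\chi$ is constant near $\theta$, and that the B-stationarity of $\chi$ holds at all nearby parameters or at none. We also remove the set $Z$ given by Lemma 4.2 for
$$\mathcal W=\{(\theta',\,x-\chi(\theta')):\ \theta'\in O,\ x\in\Omega(\theta')\cap U\}, \tag{11}$$
where $O$ is the open cell on which the branch is defined.

Let $\theta=(u,v)$, and let $\Pi$ be the orthogonal projection onto the range of $A$. On that range, the map $s\mapsto\Pi(\chi(u,v+s)-x^*)$ has invertible derivative at zero. Hence every $x$ near $x^*$ can be written as
$$x=\hat x+b,\qquad \hat x=\chi(u,v+s),\qquad s\in\operatorname{range}A,\quad b\in\ker A,$$
with $s,b\to0$ as $x\to x^*$.

We claim that there is $\kappa>0$ such that
$$\nabla_xf(x^*,\theta)^Tb\ge2\kappa\|b\|\quad\text{for all feasible }x\text{ near }x^*. \tag{12}$$
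Otherwise, there are feasible points $x^k\to x^*$ with $b^k\ne0$ and $b^k/\|b^k\|\to e\in\ker A$, where $\nabla_xf(x^*,\theta)^Te\le0$. The feasible set does not depend on $v$, so $((u,v+s^k),b^k)$ belongs to the set (11). Transporting this point to the parameter $\theta$ gives a feasible point $x^*+\tilde b^k$, with $\tilde b^k_i=(1+o(1))b^k_i$. Thus $e$ is tangent to $\Omega(\theta)$ at $x^*$.

By the constant rank theorem, there is a curve $v(t)=v+te+o(t)$ along which $\chi(u,v(t))=x^*$. The point $x^*$ is B-stationary for all these parameters. Therefore
$$\nabla_xf(x^*,\theta)^Te\ge(v(t)-v)^Te=t+o(t)>0$$
for small $t>0$. This contradiction proves (12).

By (12), $f(x,\theta)\ge f(\hat x,\theta)+\kappa\|b\|$ for feasible $x$ near $x^*$. Using $\nabla_v\varphi=-\chi$, we also have
$$f(\hat x,\theta)=\varphi(u,v+s)+s^T\chi(u,v+s)=\varphi(\theta)+\tfrac12s^TAs+O(\|s\|^3).$$
The matrix $A$ is positive definite on its range, and $\|x-x^*\|\le\|b\|+C\|s\|$. This gives (i). $\square$

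**Remark 5.2.** *For a generic tilt, a CAKKT2 point in $U$ is thus a strict local minimizer as soon as it is a KKT point. This is guaranteed, for instance, by the first-order condition of CAKKT-regularity [4]. No second-order CQ or rank assumption is needed. The condition $A\succeq0$ can also be checked from the output of a first-order method. If $X_v$ is the $v$-block of a minimizer of $R$, then (10) shows that, near $x^*$ and for small $r$, it is equivalent to $X_v+X_v^T\succeq-\sqrt r\,I$.*

*B-stationarity cannot be removed from (iii). Let $f=-v^Tx$ and $h=x_1x_2$, with $v_1v_2\ne0$. Take $x=(v_2,v_1)/y$, where $|y|\to\infty$ and $yv_1v_2<0$, and put $\eta=-y/(x_1x_2)>0$. Then $\nabla_xL=0$, the matrix $M_\eta$ is diagonal and positive definite, and $\eta h^2=|yh|\to0$. So the origin is a CAKKT2 point, but it is not a local minimizer.*

The next theorem involves no perturbation of the problem. It shows that a reduced Hessian of the Lagrangian converges along CAKKT sequences, even when the full Hessian is unbounded.

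**Theorem 5.3.** *Consider a single problem with analytic constraints. The set $\Omega\cap U$ is a finite disjoint union of points and of analytic manifolds $S=\gamma(O)$, where $O$ is open in a Euclidean space and $\gamma$ is an analytic embedding. The partition depends only on the constraints and has the following property.*

*Let $f$ be any $C^2$ function, and let $(x^k,y^k)$ be a CAKKT sequence with limit $x^*=\gamma(s^*)\in S$. Then $\nabla(f\circ\gamma)(s^*)=0$, and there are matrices $P_k\to D\gamma(s^*)$ such that*
$$\|P_k^T\nabla g_i(x^k)\|\le C|g_i(x^k)|,\qquad P_k^T\nabla^2_{xx}L(x^k,y^k)P_k\to\nabla^2(f\circ\gamma)(s^*). \tag{13}$$
*In particular, if $x^*$ is a CAKKT2 point, then $\nabla^2(f\circ\gamma)(s^*)\succeq0$.*

*Proof.* Decompose $\Omega\cap U$ into analytic cells. For a cell $\gamma(O')$ of positive dimension, apply Lemma 4.2 to
$$\mathcal W=\{(s,\ x-\gamma(s),\ g(x)):\ s\in O',\ x\in U\}.$$
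Keep the piece $S=\gamma(O'\setminus Z)$, and repeat the construction on $\gamma(O'\cap Z)$. That set has smaller dimension, so the process ends.

For large $k$, the lemma gives analytic maps $\gamma_k$, defined on a fixed ball around $s^*$, with $\gamma_k(s^*)=x^k$ and
$$\|\gamma_k-\gamma\|_{C^2}\le C\|x^k-x^*\|,\qquad \|g_i\circ\gamma_k\|_{C^2}\le C|g_i(x^k)| .$$
Put $P_k=D\gamma_k(s^*)$. Then $P_k\to D\gamma(s^*)$, and the first part of (13) holds.

Let $\Psi_k(s)=L(\gamma_k(s),y^k)$. Since $y^k_ig_i(x^k)\to0$, the first two derivatives of $\Psi_k$ at $s^*$ converge to those of $f\circ\gamma$. On the other hand, by the chain rule,
$$\nabla\Psi_k(s^*)=P_k^T\nabla_xL\to0,\qquad \nabla^2\Psi_k(s^*)=P_k^T\nabla^2_{xx}L\,P_k+O(\|\nabla_xL\|).$$
This proves stationarity and the second part of (13). For the last claim, multiply the matrix inequality in (2) by $P_k^T$ and $P_k$, and pass to the limit using (13). $\square$

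Finally, software for differentiable optimization usually differentiates the linear system of the solver itself [1]. For (9) and for primal-dual interior methods, this gives
$$X_\eta=-M_\eta^{-1}\Big(\nabla^2_{x\theta}L+\sum_i\eta_i\nabla_xg_i\nabla_\theta g_i^T\Big).$$
For convex problems, this formula is generically correct in the limit, with no tilt.

**Proposition 5.1.** *Suppose that, for every $\theta\in\Theta$, the functions $c_i$ are convex in $x$, $h$ is affine in $x$, $\nabla^2_{xx}f\succeq\sigma I$ with $\sigma>0$, and (1) has a solution $\chi(\theta)\in U$. For generic $\theta$, there is $C$ such that*
$$\|X_\eta-D\chi(\theta)\|\le C\big(\|x-\chi(\theta)\|+\|\nabla_xL\|+\sqrt{r_\eta}\,\big),\qquad r_\eta=\sum_{\eta_i>0}\Big(\frac{y_i^2}{\eta_i}+\eta_ig_i^2\Big).$$
*This holds for all $x\in U$, $y\in\mathbb R^p_+\times\mathbb R^q$ and $\eta\in\mathbb R^m_+$ such that $\eta_i>0$ whenever $y_i\neq0$. For the method (9), we have $r_\eta=2\sum_i|y_ig_i|$.*

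*Proof.* The map $\chi$ is definable, so it is analytic near generic $\theta$ by (D4). Apply Lemma 4.2 with $w=(x-\chi(\theta),y,g,\nabla_xL)$. This gives $(\tilde X,\tilde Y)$ satisfying (6) and $\|\tilde X-D\chi\|\le C\|x-\chi\|$. By the definitions,
$$M_\eta(\tilde X-X_\eta)=E(\tilde X,\tilde Y)+\sum_i\nabla_xg_i\big(\eta_iG_i(\tilde X)-\tilde Y_i\big).$$
The terms with $\eta_i=0$ vanish, because then $y_i=0$ and $\tilde Y_i=0$.

Let $d$ be a column of $\tilde X-X_\eta$, and put $N^2=\sigma\|d\|^2+\sum_i\eta_i(\nabla_xg_i^Td)^2$. Convexity, (6) and the Cauchy-Schwarz inequality give
$$N^2\le d^TM_\eta d\le C\|\nabla_xL\|\,\|d\|+C\sum_{\eta_i>0}|\nabla_xg_i^Td|\,\big(\eta_i|g_i|+|y_i|\big)\le CN\big(\|\nabla_xL\|+\sqrt{r_\eta}\big).$$
Hence $\|d\|\le C(\|\nabla_xL\|+\sqrt{r_\eta})$, and the result follows. $\square$

# 6 Final remarks

For analytic programs at generic parameters, CAKKT multipliers can replace Lagrange multipliers in first- and second-order sensitivity analysis, even when they diverge. The error is linear in a residual that the solver can monitor. The rescaled family in Section 4 shows that complementarity is necessary for this, which gives the compatibility results of [15] a meaning independent of any CQ. With a generic linear perturbation of the objective, a CAKKT2 point can fail to be a local minimizer only by failing to be B-stationary.

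Two limitations remain. The constants come from a desingularization and are not explicit, and they may deteriorate near the exceptional parameters. At an exceptional parameter, the results cover only derivatives along the manifold of Remark 4.1.
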